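# The price of combining for improvement when the regression function is fixed

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $\tau>1/2$, competing with the best $l_1$-constrained linear combination of $n^\tau$ candidates costs order $(\log n/n)^{1/2}$ in squared $L_2$ risk. The lower bounds behind this rate choose a new regression function for each $n$. We determine the price when a bounded regression function and a list of non-random, uniformly bounded candidates stay fixed as $n$ grows.

For Gaussian errors and $\tau\ge1/2$, we construct a list on which every procedure pays order $(n\log n)^{-1/2}$ at all large $n$, for some regression function. This order is sharp. If the errors have a third moment, a rule allowed to use $n^{\tau+\eta}$ candidates pays at most $t(n\log n)^{-1/2}$ outside a set of sample sizes of upper logarithmic density $O(1/t)$. In contrast, if $\tau>1/2$ and a rule sees only the $n^\tau$ candidates it competes with, the full price $(\log n/n)^{1/2}$ can be forced at all large $n$. For $\tau>1/2$ and Gaussian errors, a summability criterion identifies all non-increasing price sequences that can be forced. For $\tau<1/2$, the uniform rate $n^{\tau-1}$ can be forced at all large $n$.

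*Keywords:* convex aggregation; entropy penalty; individual lower bounds; linear combining; nonparametric regression

## 1. Introduction

Juditsky and Nemirovski (2000) showed that the best $l_1$-constrained combination of $M$ candidates can be matched up to an additional risk of order $(\log M/n)^{1/2}$. Yang (2004) called this goal *combining for improvement* and studied lists whose length $M_n$ grows like $n^\tau$. He found that the price is $n^{\tau-1}$, up to a logarithmic factor, when $\tau\le1/2$, and $(\log n/n)^{1/2}$ when $\tau>1/2$. Tsybakov (2003) obtained the exact order, which is $M/n$ for $M\le\sqrt n$ and $\{\log(1+M/\sqrt n)/n\}^{1/2}$ for larger $M$. Lecué (2013) and Bellec (2019) established the optimality of least squares, and Wang *et al.* (2014) treated $l_q$ constraints.

These results settle the problem one sample size at a time. Yang's formulation suggests a further question. His lower bound uses a single infinite list, the trigonometric basis, of which the first $M_n$ members are combined at sample size $n$. The unfavourable regression function, however, changes with $n$. How large a price can one regression function keep charging as the data accumulate?

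Bounds for a fixed distribution have been studied under the names of individual rates (Antos and Lugosi 1998; Antos *et al.* 2000), superefficiency (Brown *et al.* 1997) and universal rates (Bousquet *et al.* 2021; Hanneke and Moran 2026). Høgsgaard *et al.* (2026) study universal rates for matching the best single candidate. The lower bounds in the work on individual and universal rates are usually required to hold for infinitely many $n$. We will see that this criterion leaves the rate $(\log n/n)^{1/2}$ unchanged, and that a different rate governs most sample sizes.

Call a price *unavoidable* if, against any rule, some list and some regression function force it at all large $n$. The answer depends on how far down the list the rule may look. For bounded non-random candidates, Gaussian errors and $\tau>1/2$, we characterize the unavoidable non-increasing sequences. Three cases follow. In each, the benchmark uses the first $n^\tau$ candidates, the stated price is unavoidable, and no price of larger order is.

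| Candidates available to the rule | Unavoidable price |
|---|---|
| $n^\tau$ | $(\log n/n)^{1/2}$ |
| $n^\tau\log n$ | $(\log n/n)^{1/2}/\log\log n$ |
| $n^{\tau+\eta}$ with $\eta>0$, or the whole list | $(n\log n)^{-1/2}$ |

The first line shows that Yang's rate can be forced by a single regression function, on a list chosen against the rule. The last line shows that using more candidates lowers the price at most sample sizes, by a factor of order $\log n$ and no more. The rule achieving this keeps the optimal uniform rate. The last line also holds for $\tau=1/2$.

The upper bounds come from a bound on the total price of a fixed list. Its closest precedent is an identity of Pathak and Zhivotovskiy (2026, Theorem 2.2). In the Gaussian sequence model with noise level $n^{-1/2}$ and mean in a closed convex set, their identity says that the least squares risk, integrated against $n^{-1/2}\,dn$, is four times the Gaussian width of the set. Its proof rescales a single noise vector. No such scaling links different sample sizes under a random design, and we use a leave-one-out recursion instead. The recursion allows an unknown design, non-Gaussian errors and a regression function outside the hull of the candidates.

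Section 2 gives the risk bounds and Section 3 the characterization. Section 4 shows that orthonormal lists are not least favourable for a fixed regression function. The remaining proofs are in Section 5.

## 2. Risk bounds along a sequence of sample sizes

We observe independent copies $Z^n=(X_i,Y_i)_{i=1}^n$ of $(X,Y)$, where
$$Y=f(X)+\sigma\varepsilon .$$
Let $\|\cdot\|$ be the norm of $L_2(P_X)$, and let $R(f;n;\delta)=E\|f-\hat f_n\|^2$ be the risk of a procedure $\delta$. The candidates form a list $\Delta=(g_1,g_2,\dots)$ of non-random functions. Write $\Delta_M$ for its first $M$ members, and put
$$R^*(f;\Delta_M)=\min_{\|\theta\|_1\le1}\Big\|f-\sum_{j\le M}\theta_jg_j\Big\|^2 .$$
We use the following conditions.

**A1.** The functions $f,g_1,g_2,\dots$ are bounded in absolute value by $A$.

**A2.** The error $\varepsilon$ is independent of $X$, with mean 0, variance 1 and $E|\varepsilon|^3<\infty$.

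For the lower bounds we specialize A2.

**A3.** The error is standard normal and independent of $X$, $\sigma>0$, and $X$ has infinitely many independent coordinates, each uniform on $[0,1]$.

Splitting binary digits converts A3 into a uniform design on $[0,1]$.

Fix $\tau>0$ and let $M_n=\lceil n^\tau\rceil$. A *view* is a non-decreasing sequence $V_n\in\mathbb N\cup\{\infty\}$ with $V_n\ge M_n$. A *rule with view $V$* computes $\hat f_n$ from $Z^n$ and $\Delta_{V_n}$. Its output need not be a linear combination of the candidates. Its *price* is
$$\rho_n=R(f;n;\delta)-R^*(f;\Delta_{M_n}),$$
and $\rho_n^+$ denotes the positive part. Finally, let
$$\nu(N)=\min\{n:V_n\ge M_N\}\le N$$
be the first sample size at which the benchmark list for sample size $N$ is visible.

### 2.1. Combining a fixed number of candidates

Let $M\ge2$ and $L=\log(2M)$. Write $\phi=(g_1,\dots,g_M,-g_1,\dots,-g_M)$ and let $\Theta$ be the probability simplex in $\mathbb R^{2M}$. The functions $\langle\theta,\phi\rangle$, $\theta\in\Theta$, are exactly the $l_1$-constrained combinations. Define
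$$\ell_i(\theta)=(Y_i-\langle\theta,\phi(X_i)\rangle)^2,\qquad \Omega(\theta)=\sum_j\theta_j\log(2M\theta_j)\in[0,L],$$
$$J_n=\sum_{i=1}^n\ell_i+\lambda_n\Omega,\qquad \lambda_n=n^{3/7}L^{-2/7}.$$
Let $\hat\theta_n$ minimize $J_n$ over $\Theta$. This is a convex program that requires no knowledge of $A$, $\sigma$, $P_X$ or the error law. Entropy penalties over convex hulls were studied by Koltchinskii (2009), among others. Put
$$r_n=E\|f-\langle\hat\theta_n,\phi\rangle\|^2-R^*(f;\Delta_M)\ge0 .$$

**Theorem 1.** *Under A1 and A2,*
$$r_n\le C\sqrt{L/n}\quad\text{for } n\ge L^3,\qquad\text{and}\qquad \sum_{n\ge L^3}\frac{r_n}{\sqrt n}\le C\sqrt L, \tag{1}$$
*where $C$ depends only on $A$, $\sigma$ and $E|\varepsilon|^3$.*

*Remark 1.* Paying $\sqrt{L/n}$ throughout one interval $[N,2N]$ already contributes order $\sqrt L$ to the sum. A given distribution can therefore charge this price during only a bounded number of doublings of the sample size beyond $L^3$.

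The proof rests on a deterministic fact. When an observation is added, the minimum of the criterion rises by nearly the average of that observation's losses before and after refitting.

**Lemma 1.** *Let $x,x_1,\dots,x_n\in[-A,A]^{2M}$, let $y,y_1,\dots,y_n$ be real, and let $\lambda>0$. Put*
$$J(\theta)=\sum_{i\le n}(y_i-\langle\theta,x_i\rangle)^2+\lambda\Omega(\theta),\qquad \ell(\theta)=(y-\langle\theta,x\rangle)^2,\qquad G=2A(|y|+A).$$
*If $u$ and $v$ minimize $J$ and $J+\ell$ over $\Theta$, respectively, then*
$$\big|2\{\min(J+\ell)-\min J\}-\ell(u)-\ell(v)\big|\le\frac{A^2G^2}{\lambda^2}+\frac{G^3}{2\lambda^2}\Big(1+A\sqrt{2n/\lambda}\Big).$$

**Proof of Theorem 1.** Let $\bar\ell=E\ell_1$ and $\ell^*=\min_\Theta\bar\ell=\sigma^2+R^*(f;\Delta_M)$. Define
$$S_n=n\ell^*-E\min J_n,\qquad U_n=E\sup_\theta\sum_{i\le n}\{\bar\ell(\theta)-\ell_i(\theta)\},\qquad \xi_n=\frac{\lambda_nL}{n}=n^{-4/7}L^{5/7}.$$
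On the simplex,
$$\ell_i(\theta)=Y_i^2+\sum_{j,k}\theta_j\theta_k\big\{\phi_j(X_i)\phi_k(X_i)-Y_i\phi_j(X_i)-Y_i\phi_k(X_i)\big\}.$$
The term $Y_i^2$ contributes nothing to $U_n$. Thus $U_n$ is at most the expected maximum of $(2M)^2$ centred sums, whose terms before centring are bounded by $A^2+2A|Y_i|$. Symmetrization and the maximal inequality for Rademacher sums give $U_n\le C\sqrt{nL}$. Evaluating $J_n$ at a minimizer of $\bar\ell$ for the first inequality below, and using $\Omega\ge0$ for the second, we obtain
$$-\lambda_nL\le S_n\le U_n\le C\sqrt{nL}. \tag{2}$$
Moreover,
$$n(\ell^*+r_n)=nE\bar\ell(\hat\theta_n)\le E\min J_n+U_n\le n\ell^*+\lambda_nL+U_n .$$
Since $\xi_n\le\sqrt{L/n}$ for $n\ge L^3$, the first part of (1) follows.

Now apply Lemma 1 with $J=J_n$ and $\ell=\ell_{n+1}$, so that $u=\hat\theta_n$. Because $\lambda_n\le n$, the expectation of its right-hand side is at most $C\sqrt n\,\lambda_n^{-5/2}=C\xi_n$. We bound the three terms on its left-hand side.

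First, $J_n+\ell_{n+1}\le J_{n+1}$, so
$$E\{\min(J_n+\ell_{n+1})-\min J_n\}\le\ell^*+S_n-S_{n+1}.$$
Second, independence gives $E\ell_{n+1}(u)=\ell^*+r_n$. Third, $v$ is a symmetric function of the $n+1$ observations, so
$$E\ell_{n+1}(v)=\frac{E\sum_{i\le n+1}\ell_i(v)}{n+1}\ge\frac{E\min J_{n+1}-\lambda_{n+1}L}{n+1}=\ell^*-\frac{S_{n+1}}{n+1}-\xi_{n+1}.$$
Together these yield
$$r_n\le2S_n-\frac{2n+1}{n+1}S_{n+1}+C\xi_n. \tag{3}$$

Let $c_n=\binom{2n}{n}4^{-n}$. Then $1/(2\sqrt n)\le c_n\le1/\sqrt n$ and $c_{n+1}=c_n(2n+1)/(2n+2)$. Multiplying (3) by $c_n$ gives
$$c_nr_n\le2c_nS_n-2c_{n+1}S_{n+1}+Cn^{-15/14}L^{5/7}.$$
Sum over $n\ge N=\lceil L^3\rceil$. By (2), $c_NS_N\le C\sqrt L$ and $-c_nS_n\le c_n\lambda_nL\to0$. The error terms add up to at most $CN^{-1/14}L^{5/7}\le C\sqrt L$. □

### 2.2. An upper bound for a growing list

To benefit from Theorem 1, a rule should keep the same set of candidates for a long time. Choose $n_0\ge2$ such that $n\ge\log^3(2M_{n^2})$ for all $n\ge n_0$. Divide these sample sizes into epochs $[s_i,t_i]$ by
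$$s_1=n_0,\qquad t_i=\max\{N\le s_i^2:M_N\le V_{s_i}\},\qquad s_{i+1}=t_i+1 .$$
During epoch $i$, apply the estimator of Section 2.1 to $\Delta_{M_{t_i}}$, using all $n$ observations. For $n<n_0$, output zero. This defines a rule $\delta^*$ with view $V$.

**Theorem 2.** *Under A1 and A2, for every $\tau>0$ and every view, the price of $\delta^*$ satisfies*
$$\rho_n\le C\sqrt{\frac{\log n}{n}},\qquad \sum_{\nu(N)/2\le n\le N}\frac{\rho_n^+}{\sqrt n}\le C\sqrt{\log N} \tag{4}$$
*for all $n\ge 2$ and $N\ge2$, respectively. The constant depends only on $A$, $\sigma$, $E|\varepsilon|^3$ and $\tau$.*

**Proof.** In epoch $i$ we have $M_n\le M_{t_i}$, so $\rho_n^+$ is at most the quantity $r_n$ for the list $\Delta_{M_{t_i}}$. For that list, $L\le C\log s_i$ and $L^3\le s_i$. Theorem 1 gives the first bound. It also shows that epoch $i$ contributes at most $C\sqrt{\log s_i}$ to the sum.

If $\nu(N)\le s_i\le N$, then $V_{s_i}\ge M_N$, so $t_i\ge\min(s_i^2,N)$. Consecutive starting points in $[\nu(N),N]$ therefore satisfy $s_{i+1}>s_i^2$, and their epochs contribute at most $C\sqrt{\log N}\sum_{j\ge0}2^{-j/2}$. At most one further epoch meets $[\nu(N),N]$. The first bound in (4) handles $\nu(N)/2\le n<\nu(N)$, and the terms with $n<n_0$ contribute a constant. □

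*Remark 2.* By conditioning, Theorems 1 and 2 cover bounded candidates fitted once on an independent sample. They do not cover candidates that are refitted as $n$ grows.

### 2.3. A lower bound for a growing list

Theorem 2 shows that a price sequence $(p_n)$ can be forced only if
$$\sum_{\nu(N)/2\le n\le N}\frac{p_n}{\sqrt n}=O\big(\sqrt{\log N}\big). \tag{5}$$
For $\tau>1/2$ and non-increasing sequences, there is no other obstruction. This remains true when the benchmark is multiplied by an arbitrary constant, as it is in the upper bounds of Yang (2004).

**Theorem 3.** *Assume A3, and fix $A>0$, $B\ge1$ and a view $V$. Suppose that one of the following holds:*

*(a) $\tau>1/2$, and $(p_n)$ is positive, non-increasing and satisfies (5);*

*(b) $\tau\ge1/2$ and $p_n=(n\log n)^{-1/2}$;*

*(c) $0<\tau<1/2$ and $p_n=n^{\tau-1}$.*

*Then there is $c>0$ such that, for every rule $\delta$ with view $V$, there are a list $\Delta$ and a function $f$ satisfying A1 for which*
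$$R(f;n;\delta)\ge B\,R^*(f;\Delta_{M_n})+c\,p_n\qquad\text{for all sufficiently large }n. \tag{6}$$
*In cases (b) and (c), and in case (a) when $V\equiv\infty$, the list does not depend on $\delta$.*

*Remark 3.* When the list does not depend on $\delta$, the bound applies to every estimation procedure, including one designed for that list with knowledge of $P_X$ and $\sigma$.

The function $f$ will have one hard component for each scale of $n$. The difficulty is that all components must share one unit of $l_1$ norm. To make this possible, later parts of the list supply increasingly redundant systems, in which the earlier components can be represented with smaller coefficients. If the view is limited, we also place sums of earlier components in the list, just beyond the view of the rule.

## 3. Which prices are unavoidable?

Under A3, call a positive sequence $(p_n)$ *unavoidable for the view $V$* if, for every rule with that view, some $\Delta$ and $f$ satisfying A1 have $\liminf_n\rho_n/p_n>0$. Changing finitely many terms does not affect this property. Theorems 2 and 3(a) give the following.

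**Corollary 1.** *Assume A3 and $\tau>1/2$. A positive non-increasing sequence is unavoidable for the view $V$ if and only if it satisfies (5).*

For the three views in the table of Section 1, $\log\{2N/\nu(N)\}$ has order $1$, $\log\log N$ and $\log N$, respectively. Substitution in (5) gives the entries of the table.

With a wide view, the improvement holds at most sample sizes on the logarithmic scale.

**Corollary 2.** *Let $\tau\ge1/2$ and $V_n\ge n^{\tau+\eta}$ for some $\eta>0$. Under A3, the sequence $(n\log n)^{-1/2}$ is unavoidable. Under A1 and A2, the rule $\delta^*$ satisfies, for all $t>0$ and $N\ge2$,*
$$\frac1{\log N}\sum_{n=2}^N\frac1n\,\mathbf 1\Big\{\rho_n>\frac{t}{\sqrt{n\log n}}\Big\}\le\frac Ct, \tag{7}$$
*where $C$ depends only on $A$, $\sigma$, $E|\varepsilon|^3$, $\tau$ and $\eta$. In particular, $\liminf_n\rho_n\sqrt{n\log n}\le C$.*

**Proof.** The first claim follows from Theorem 3(b). For the second, there is $a<1$ such that $\nu(N)\le N^a$ for large $N$. Applying (4) at $N,\lfloor N^a\rfloor,\dots$ and summing a geometric series gives
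$$\sum_{n\le N}\rho_n^+/\sqrt n\le C\sqrt{\log N}.$$
Each $n$ counted in (7) contributes at least $t/(n\sqrt{\log N})$ to this sum. □

*Remark 4.* Exceptional sample sizes cannot be eliminated. Let $n_i=2^{2^i}$ and put $p_n=(\log n_i/n_i)^{1/2}$ for $n_{i-1}<n\le n_i$. Block $i$ contributes at most $2\sqrt{\log n_i}$ to the sum in (5), so (5) holds even when $V\equiv\infty$. Hence, for $\tau>1/2$, one regression function can force the full uniform price infinitely often.

## 4. Orthonormal candidates

An orthonormal list attains the uniform rate, and Yang (2004, Remark 13) expects the correlated candidates met in applications to be somewhat cheaper to combine. For a fixed regression function and $\tau\ge1/2$, the hardest lists are not orthonormal.

**Proposition 1.** *Assume A1 and A2 with Gaussian errors, and let $\tau>0$. There is a rule with view $V_n=M_n$, depending only on $A$, $\sigma$ and $\tau$, such that for every list orthonormal in $L_2(P_X)$ and every $f$,*
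$$\sum_{n\ge3}\frac{\rho_n^+}{\sqrt{n\log n}}<\infty .$$

Since $\sum1/(n\log n)$ diverges, no bounded orthonormal list can force the price $(n\log n)^{-1/2}$ at all large $n$. In particular, the trigonometric basis could not be used to prove Theorem 3(b).

## 5. Proofs of the results

**Proof of Lemma 1.** The function $\Omega$ is strictly convex and has slope $-\infty$ from the boundary of $\Theta$ towards its relative interior. So $u$ and $v$ are unique and have positive coordinates, and both $\nabla J(u)$ and $\nabla(J+\ell)(v)$ are multiples of $(1,\dots,1)$.

Put $w=v-u$ and $q=\sum_{i\le n}\langle w,x_i\rangle^2$, and write $D$ for Kullback–Leibler divergence. Expanding at the two minimizers gives
$$J(v)-J(u)=q+\lambda D(v\|u),$$
$$(J+\ell)(u)-(J+\ell)(v)=q+\langle w,x\rangle^2+\lambda D(u\|v). \tag{8}$$

We begin with the usual stability argument (Bousquet and Elisseeff 2002). Let $s=D(u\|v)+D(v\|u)$. The partial derivatives of $\ell$ are bounded by $G$ on $\Theta$. Adding the identities in (8) therefore gives
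$$2q+\lambda s\le\ell(u)-\ell(v)\le G\|w\|_1 .$$
By Pinsker's inequality, $s\ge\|w\|_1^2$. Hence
$$\|w\|_1\le G/\lambda,\qquad 2q+\lambda s\le G^2/\lambda. \tag{9}$$
Subtracting the identities in (8) gives
$$2\{\min(J+\ell)-\min J\}-\ell(u)-\ell(v)=\lambda\{D(v\|u)-D(u\|v)\}-\langle w,x\rangle^2. \tag{10}$$
By (9), $\langle w,x\rangle^2\le A^2G^2/\lambda^2$. It remains to show that the two divergences are close.

Let $z_j=\log(v_j/u_j)$. The two stationarity conditions show that
$$\lambda z_j+2\sum_{i\le n}x_{ij}\langle w,x_i\rangle+\partial_j\ell(v)$$
does not depend on $j$. By the Cauchy–Schwarz inequality and (9), the middle term has absolute value at most $2A\sqrt{nq}\le AG\sqrt{2n/\lambda}$. Since $u$ and $v$ are probability vectors, $\min_jz_j\le0\le\max_jz_j$. It follows that
$$\|z\|_\infty\le\frac{2G}{\lambda}\Big(1+A\sqrt{2n/\lambda}\Big). \tag{11}$$

For real $a$,
$$\big|(1+e^a)a-2(e^a-1)\big|=\Big|\int_0^at(a-t)e^t\,dt\Big|\le\frac{|a|}4\,a(e^a-1).$$
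Take $a=z_j$, multiply by $u_j$ and sum over $j$. Since $\sum_jw_j=0$ and $\sum_jw_jz_j=s$,
$$|D(v\|u)-D(u\|v)|=\Big|\sum_j\{(u_j+v_j)z_j-2w_j\}\Big|\le\frac{s\|z\|_\infty}{4}.$$
Combining this with (9), (10) and (11) proves the lemma. □

The lower bound needs small sets of sign vectors whose convex hull contains a large cube. Results of this kind go back to Kashin (1977); see Litvak *et al.* (2005) for random polytopes. We include a proof of the version we use.

**Lemma 2.** *For all positive integers $d$ and $l$, there is $W\subset\{-1,1\}^d$ such that $|W|\le64\,d\,2^l$ and*
$$[-1,1]^d\subset4\sqrt{\lceil d/l\rceil}\ \mathrm{conv}(W).$$

**Proof.** Let $r=\lceil d/l\rceil$ and $m=64r$. Draw $u_1,\dots,u_m$ independently and uniformly from $\{-1,1\}^r$. For a unit vector $y$, the variable $\langle u_1,y\rangle$ has second moment 1 and fourth moment at most 3, so $E|\langle u_1,y\rangle|\ge1/\sqrt3$. Symmetrization and contraction (Ledoux and Talagrand 1991) give
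$$E\sup_{\|y\|_2=1}\Big\{E|\langle u_1,y\rangle|-\frac1m\sum_i|\langle u_i,y\rangle|\Big\}\le2\sqrt{r/m}=\frac14 .$$
We may therefore fix the $u_i$ so that $m^{-1}\sum_i|\langle u_i,y\rangle|\ge\|y\|_2/4$ for all $y\in\mathbb R^r$.

Let $W'$ consist of the vectors $(s_1u_i,\dots,s_lu_i)\in\mathbb R^{rl}$, with $i\le m$ and $s\in\{-1,1\}^l$. For $y=(y_1,\dots,y_l)\in\mathbb R^{rl}$,
$$\max_{w\in W'}\langle w,y\rangle=\max_i\sum_{j\le l}|\langle u_i,y_j\rangle|\ge\frac14\sum_{j\le l}\|y_j\|_2\ge\frac{\|y\|_1}{4\sqrt r}.$$
Comparing support functions gives $[-1,1]^{rl}\subset4\sqrt r\,\mathrm{conv}(W')$. Now project onto the first $d$ coordinates. □

**Proof of Theorem 3.** Fix an integer $k_0$ with $6(3/4)^{k_0}\le1/(16B)$. For a sample size $n$, define $K=K(n)$ by $4^{K-1}<n\le4^K$, and put $N=4^{K-1}$.

In each case we will choose positive numbers $\alpha_k$ such that, for some $c_1>0$ and $c_2>1$,
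$$\alpha_{k+1}\le\tfrac32\alpha_k,\qquad \alpha_k=O(\sqrt k),\qquad 2^k\alpha_k\ge c_1c_2^k,\qquad 2^{-K}\alpha_K\ge c_1p_n. \tag{12}$$
Put
$$d_k=\lceil2^k\alpha_k\rceil,\qquad b_k=\gamma2^{-k}\sqrt{d_k}.$$
The constant $\gamma>0$ is chosen last, and the constants $C$ below do not depend on it. By (12), $\sum_kb_k\le C\gamma$. We require $\gamma\le\sigma/4$ and $\sum_kb_k\le A/2$.

*Step 1: the regression function.* Divide $[0,1]$ into $d_k$ equal intervals. Let $\chi_{k,i}(x)$ be $1$ when the coordinate $x_k$ is in the left half of interval $i$, $-1$ when it is in the right half, and $0$ otherwise. All these functions are mutually orthogonal, and $\|\chi_{k,i}\|^2=1/d_k$. For independent uniform signs $\omega_{k,i}$, define
$$h_k=b_k\sum_{i\le d_k}\omega_{k,i}\chi_{k,i},\qquad F_k=\sum_{j\le k}h_j,\qquad f=\sum_{k\ge1}h_k,$$
with $F_0=0$. Then $f$ and all the $F_k$ are bounded by $A/2$. For large $K$, (12) gives $b_{K+j}^2\le2(3/4)^jb_K^2$, so
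$$\|f-F_{K+k_0}\|^2=\sum_{j>k_0}b_{K+j}^2\le\frac{b_K^2}{16B}. \tag{13}$$

*Step 2: a risk bound for all large $n$.* Suppose that $\hat f_n$ is a function of $Z^n$ and of the signs at levels $k<K$. Let $\hat\omega_i$ be the sign of the inner product of $\hat f_n$ with $\chi_{K,i}$, with sign $+1$ at zero. Let $H$ be the number of $i$ with $\hat\omega_i\ne\omega_{K,i}$. By Bessel's inequality,
$$\|\hat f_n-f\|^2\ge b_K^2H/d_K .$$

Let $P$ be the joint law of the signs and $Z^n$. Let $P_0$ be the corresponding law when $h_K$ is omitted from the responses. Under $P_0$, the signs at level $K$ are independent of $\hat f_n$, so Hoeffding's inequality gives $P_0(H\le d_K/4)\le e^{-d_K/8}$. Since $|h_K|=b_K$ almost everywhere and the errors are Gaussian,
$$E_0(dP/dP_0)^2=\exp(nb_K^2/\sigma^2)\le e^{d_K/16}.$$
By the Cauchy–Schwarz inequality, $P(H\le d_K/4)\le e^{-d_K/32}$.

By (12), $\sum_K4^Ke^{-d_K/32}<\infty$. The Borel–Cantelli lemma shows that, almost surely, $\|\hat f_n-f\|^2\ge b_K^2/4$ for all large $n$. By Fubini's theorem, we can fix the signs so that this holds for almost every data sequence. For these signs,
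$$R(f;n;\delta)\ge b_K^2/8\qquad\text{for all large }n. \tag{14}$$

It now suffices to construct a list bounded by $A$ with two properties, for every choice of signs:

- (i) The members visible at sample size $n$ depend only on signs at levels $k<K$.
- (ii) For large $K$, the function $F_{K+k_0}$ is a combination of the first $M_N$ members with coefficients of $l_1$ norm at most 1.

Indeed, (i) gives (14). Since $M_N\le M_n$, (ii) and (13) give $BR^*(f;\Delta_{M_n})\le b_K^2/16$. Finally, $b_K^2\ge\gamma^2c_1p_n$ by (12), and (6) follows.

*Step 3: the building blocks of the list.* For $k,l\ge1$, take $W$ from Lemma 2 with $d=d_k$, and put
$$\mathcal W_{k,l}=\Big\{A\sum_iw_i\chi_{k,i}:w\in W\Big\}.$$
These functions are bounded by $A$ and do not depend on the signs. By Lemma 2, $h_k$ is a combination of members of $\mathcal W_{k,l}$ with coefficients of $l_1$ norm at most
$$\frac{4b_k}{A}\sqrt{\lceil d_k/l\rceil}\le\frac{4b_k}{A}+\frac{C\gamma\alpha_k}{\sqrt l}. \tag{15}$$
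The *standard order* lists the families $\mathcal W_{k,l}$ by increasing $k+2l$. The number of members of families with $k+2l\le t$ is at most
$$T(t)=128\sum_{k\le t}d_k2^{(t-k)/2}. \tag{16}$$

*Step 4: case (b).* Take $\alpha_k=k^{-1/2}$, which satisfies (12), and let $\Delta$ list all the families in the standard order. Property (i) is immediate.

Put $m=K+k_0$. For $k\le m$, represent $h_k$ using $l=\lceil(m+1-k)/2\rceil$, so that $k+2l\le m+2$. By (16), for large $K$,
$$T(m+2)\le C2^K/\sqrt K\le2^{K-1}\le M_N .$$
All the families used are thus among the first $M_N$ members. By (15), the total $l_1$ norm is at most
$$C\gamma\Big(1+\sum_{k=1}^m\frac1{\sqrt{k(m+1-k)}}\Big).$$
The sum is bounded uniformly in $m$, so (ii) holds for small $\gamma$.

*Step 5: case (c).* Take $\alpha_k=\zeta2^{(2\tau-1)k}$ with $\zeta>0$, which satisfies (12). List only $\mathcal W_{1,1},\mathcal W_{2,1},\dots$, in that order. The first $K+k_0$ families have at most
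$$C_\tau\zeta4^{\tau(K+k_0)}+128(K+k_0)$$
members, where $C_\tau$ depends only on $\tau$. If $\zeta$ is small, this is at most $M_N$ for large $K$. Since $\sum_k\alpha_k<\infty$, (15) gives (ii) for small $\gamma$. Again (i) is immediate.

*Step 6: case (a).* Put
$$\beta_k=2^kp_{4^{k-1}},\qquad \alpha_k=\sum_{j\ge1}\beta_j(2/3)^{|j-k|}.$$
The range of summation in (5) contains its upper half-interval $[N/2,N]$, so monotonicity gives $p_n=O(\sqrt{\log n/n})$. Hence $\beta_k$ and $\alpha_k$ are $O(\sqrt k)$. The other requirements in (12) follow from the definition of $\alpha_k$, using $\alpha_k\ge\beta_1(2/3)^{k-1}$ and $\alpha_k\ge\beta_k$.

Fill the even positions of $\Delta$ with the families $\mathcal W_{k,l}$ in the standard order. For every $k\ge1$ with $V_{4^k}<\infty$, put the function $2F_k$ in position
$$2(V_{4^k}+k)+1 .$$
These positions are distinct. Fill the other odd positions with zero. If $k\ge K$, the position of $2F_k$ exceeds $V_{4^k}\ge V_n$, which proves (i). If $V\equiv\infty$, no $F_k$ is inserted, so the list does not depend on the signs.

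To prove (ii), fix an integer $k_1$ with $4^{\tau k_1}\ge8$, and put $N'=4^{-k_1}N$. Then $M_{N'}\le M_N/4$ for large $K$. Let $\kappa$ be the largest $k\ge1$ with $4^k<\nu(N')$, and let $\kappa=0$ if there is none. In either case, $\kappa<K$ and $4^{\kappa+1}\ge\nu(N')$.

If $\kappa\ge1$, then $V_{4^\kappa}<M_{N'}$. The position of $2F_\kappa$ is therefore at most $M_N/2+2K+1\le M_N$ for large $K$. So $F_\kappa$ can be represented with $l_1$ norm at most $1/2$, and this is trivially true when $\kappa=0$.

It remains to represent the levels in $I=\{\kappa+1,\dots,K+k_0\}$. For $j\ge2$, monotonicity gives
$$\beta_j\le\frac83\sum_{4^{j-2}<i\le4^{j-1}}\frac{p_i}{\sqrt i}.$$
For $\kappa+3\le j\le K-k_1$, these ranges are disjoint subsets of $[\nu(N'),N']$. By (5), the corresponding $\beta_j$ add up to $O(\sqrt K)$. At most $k_0+k_1+2$ indices of $I$ remain, and each has $\beta_j=O(\sqrt K)$. Consequently,
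$$\sum_{k\in I}\alpha_k\le5\sum_{j\in I}\beta_j+3\sum_{j\notin I}\beta_j(2/3)^{\mathrm{dist}(j,I)}\le C\sqrt K. \tag{17}$$

Since $\tau>1/2$, we can choose $a>0$ with $1+2a<2\tau$. Represent each $h_k$, $k\in I$, using $l=\lfloor aK\rfloor$. By (16), the positions needed are at most
$$2T(K+k_0+2l)\le C\sqrt K\,2^{(1+2a)K}\le M_N$$
for large $K$. By (15) and (17), the total $l_1$ norm for these levels is at most $C\gamma$, which is at most $1/2$ for small $\gamma$. This proves (ii) and the theorem. □

**Proof of Proposition 1.** We use thresholding, as in Donoho and Johnstone (1994). Put
$$\theta_j=E\{f(X)g_j(X)\},\qquad \hat\theta_j=\frac1n\sum_{i\le n}Y_ig_j(X_i),\qquad t_n=C_1\sqrt{\frac{\log n}{n}}.$$
The summands are sub-Gaussian with a constant depending only on $A$ and $\sigma$. For a suitable $C_1=C_1(A,\sigma,\tau)$ and all $n\ge3$, the event $\max_{j\le M_n}|\hat\theta_j-\theta_j|\le t_n$ therefore has probability at least $1-1/n$.

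Let $\hat f_n$ be $\sum_{j\le M_n}\hat\theta_j\mathbf 1\{|\hat\theta_j|>2t_n\}g_j$, clipped to $[-A,A]$. On the above event, the squared error in coefficient $j$ before clipping is at most $9\min(\theta_j^2,t_n^2)$. Clipping does not increase the loss and bounds it by $4A^2$. By orthonormality,
$$\rho_n\le9\sum_{j\ge1}\min(\theta_j^2,t_n^2)+\frac{4A^2}{n}-D_n^2, \tag{18}$$
where $D_n$ is the Euclidean distance from $(\theta_j)_{j\le M_n}$ to the unit $l_1$ ball.

If $\sum_j|\theta_j|>1$, then $D_n$ is non-decreasing and eventually positive. The other terms in (18) tend to zero by dominated convergence, so $\rho_n<0$ for all large $n$.

Otherwise, put $s_n=1/t_n$. For $n\ge3$ we have $s_{n+1}\le2s_n$ and $s_{n+1}-s_n\ge c(n\log n)^{-1/2}$. Hence
$$\sum_{n\ge3}\frac{\min(\theta_j^2,t_n^2)}{\sqrt{n\log n}}\le C\int_0^\infty\min(\theta_j^2,s^{-2})\,ds=2C|\theta_j| .$$
Summing over $j$ and applying (18) completes the proof. □
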